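# A solver of nearly linear complexity for the $p$-version of the Virtual Element Method on convex polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $p$-version of the Virtual Element Method for the two-dimensional Poisson problem on shape-regular meshes of convex polygons. We prove that the stiffness operator can be applied, and for a suitable stabilization inverted, to accuracy $\varepsilon$ with $O(N\log^C(N/\varepsilon))$ operations, set-up included. Here $N$ is the number of unknowns, and the constants depend neither on the mesh size nor on $p$. The counts refer to exact real arithmetic, and they are expected values because a randomized graph Laplacian solver is used. The proof rests on two results about polynomials. First, a polynomial of degree $p$ on a convex polygon is a sum of polynomials of degree at most $p$ on circumscribed triangles and quadrilaterals, whose $L^2$ norms are larger by a factor $O(\log p)$ at most. Second, the $L^2$ projector on a convex quadrilateral without parallel sides has a closed form in terms of univariate polynomials. Together they give a deterministic $L^2$ projection of nearly linear cost on every convex polygon, with constants depending only on the number of edges.

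## Introduction

The Virtual Element Method (VEM) [5] extends conforming finite elements to polygonal meshes. Its $p$-version [6] gains accuracy by raising the degree, and has about $p^2/2$ unknowns per element. Most of them are moments against polynomials of total degree $p-2$ in the physical coordinates. On a general polygon these polynomials have neither a known orthogonal basis nor a tensor structure.

The search for efficient solvers for this method was started by Antonietti, Mascotto and Verani [2]. They observed that monomial moments lead to exponential ill-conditioning and replaced them by orthonormal ones. They then proved that a $p$-multigrid W-cycle converges once the number of smoothing steps exceeds a power of $p$. Later contributions include substructuring preconditioners [8], agglomeration multigrid for the lowest order [1], and numerical constructions of orthogonal bases on polygons [22, 24].

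At high order, however, the local matrices are dense. They have of the order of $p^4$ entries, and orthonormalization or factorization by standard methods takes of the order of $p^6$ operations. Even a bounded iteration count therefore leaves the cost far above the number of unknowns. Linear cost up to logarithms is known for tensor-product discretizations of rectangles [16, 20]. For simplices see [10, 29]; the matrix-free method of [29] has cost of order $p^3$ per triangle. We know of no earlier algorithm of nearly linear cost for the $L^2$ projection onto polynomials of total degree $p$ on a general convex polygon, or even on a general quadrilateral.

This paper closes the gap for shape-regular meshes of convex polygons. We show that the VEM projectors, the stiffness operator and a preconditioner can all be applied with $p^2$ operations per element, up to logarithms. For a stabilization given below, the whole solution process has this cost. For the stabilization of [2], each iteration has this cost, but our bound on the number of iterations involves its stability constants. All counts are in exact arithmetic.

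The main new tool is a splitting of polynomials that is stable and does not raise the degree (Theorem 2.1). It is built from the maximal ellipses inscribed in the polygon, which are familiar in pluripotential theory [11]. The closest earlier result is due to Ma'u [26]: the extremal function of a convex polytope is the maximum of those of its supporting simplices and strips. That theorem concerns exponential growth rates as $p\to\infty$, whereas a solver needs a decomposition for each $p$ with at most logarithmic loss. The second tool is a closed formula for the $L^2$ projector on a quadrilateral (Lemma 3.3). It combines the symmetric coordinates of Koornwinder [21] with doubly orthogonal polynomials, as in [17].

Section 1 describes the method and states the main theorem. Section 2 proves the splitting, Section 3 constructs the fast $L^2$ projector, and Section 4 analyses the solver.

We use the usual notation $\|\cdot\|_{s,D}$, $|\cdot|_{s,D}$ and $(\cdot,\cdot)_{0,D}$. The spaces $\mathbb P_k$ and $\mathbb Q_k$ consist of the polynomials of total degree at most $k$ and of degree at most $k$ in each variable. The $L^2$ projector onto $\mathbb P_k$ is $\Pi^0_k$, and $T^+$ is the pseudoinverse of $T$. The constants $C$, and those hidden in $\lesssim$, $\approx$ and $O(\cdot)$, depend only on the number of edges in Sections 2 and 3. Elsewhere they depend only on the shape parameter $\gamma$ introduced below.

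## 1 The model problem and its Virtual Element discretization

Let $\Omega\subset\mathbb R^2$ be a polygonal domain and $f\in L^2(\Omega)$. We seek $u\in H^1_0(\Omega)$ with $(\nabla u,\nabla v)_{0,\Omega}=(f,v)_{0,\Omega}$ for all $v\in H^1_0(\Omega)$.

### 1.1 The discrete problem

Let $\mathcal T$ be a conforming decomposition of $\Omega$ into polygons $E$ of diameter $h_E\le h$. Consecutive edges may be aligned, and quasi-uniformity is not required. We assume:

**(M)** Every $E\in\mathcal T$ is convex, contains a disc of radius $\gamma h_E$, and has no edge shorter than $\gamma h_E$.

In particular, $E$ has at most $\pi/\gamma$ edges. For $p\ge3$ let
$$V_p(E)=\{v\in H^1(E):\ \Delta v\in\mathbb P_{p-2},\ v|_{\partial E}\in C^0(\partial E),\ v|_e\in\mathbb P_p\text{ on each edge }e\},$$
and let $V_p\subset H^1_0(\Omega)$ be the corresponding global space. Its dimension is $N\approx p^2\operatorname{card}\mathcal T$.

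A function $v\in V_p(E)$ is determined by $\Pi^0_{p-2}v$ and by its values at the $p+1$ Gauss–Lobatto nodes of each edge. If $w\in H^1(E)$ has the same trace and $\Pi^0_{p-2}w=\Pi^0_{p-2}v$, then $(\nabla v,\nabla(w-v))_{0,E}=0$, and so
$$|v|_{1,E}\le|w|_{1,E}.\tag{1.1}$$

Let $\Pi^\nabla_p$ be the energy projector onto $\mathbb P_p$ that preserves the mean over $E$. Given a stabilization $S^E$, set
$$a_p^E(u,v)=(\nabla\Pi_p^\nabla u,\nabla\Pi_p^\nabla v)_{0,E}+S^E(u-\Pi_p^\nabla u,\,v-\Pi_p^\nabla v).$$
The discrete solution $u_p\in V_p$ satisfies
$$\sum_E a_p^E(u_p,v)=\sum_E(f,\Pi^0_{p-2}v)_{0,E}\qquad\forall v\in V_p.\tag{1.2}$$
We denote by $\alpha_*(p)$ and $\alpha^*(p)$ positive constants such that
$$\alpha_*(p)|v|_{1,E}^2\le a_p^E(v,v)\le\alpha^*(p)|v|_{1,E}^2\qquad\forall E\in\mathcal T,\ \forall v\in V_p(E).$$

### 1.2 Auxiliary spaces and storage of the unknowns

Join the barycentre of $E$ to its vertices. Cut each resulting triangle into three quadrilaterals by joining its barycentre to the midpoints of its sides. These *cells* form a conforming, shape-regular mesh.

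Let $Z_k(E)$ consist of the functions whose bilinear pull-back from each cell to $[-1,1]^2$ lies in $\mathbb Q_k$. Put $W_k(E)=Z_k(E)\cap H^1(E)$, which contains $\mathbb P_k$, and let $W_k\subset H^1_0(\Omega)$ be the global space. The Gauss rule with $(k+1)^2$ nodes per cell integrates products of two functions in $Z_k(E)$ exactly.

Let $x_i$ and $\varpi_i$ be the nodes and weights of this rule for $k=p$. We store $v\in V_p$ through its edge values and the numbers
$$h_E^{-1}\sqrt{\varpi_i}\,(\Pi^0_{p-2}v)(x_i).$$
Up to the scaling in $h_E$, this vector has the same Euclidean norm as the vector of degrees of freedom in [2], but no orthonormal basis is needed. We identify $V_p$ with the resulting subspace of $\mathbb R^{O(N)}$. An arbitrary vector stands for its orthogonal projection onto this subspace. Operators on $V_p$, including the stiffness operator $\mathbf A_p$ of (1.2), are extended by zero on the orthogonal complement.

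We consider two stabilizations. The first is that of [2], again up to scaling:
$$S^E(u,v)=\sum_{\text{nodes }x\in\partial E}u(x)v(x)+h_E^{-2}(\Pi^0_{p-2}u,\Pi^0_{p-2}v)_{0,E}.\tag{1.3}$$
The second follows the usual separation of the energy into a bulk and a boundary part; see [25]. Let $\mathcal Hv$ be the function of least energy in $W_{9p}(E)$ with the same trace as $v$, and set
$$S^E(u,v)=(\Pi^0_{p-1}\nabla u,\Pi^0_{p-1}\nabla v)_{0,E}+(\nabla\mathcal Hu,\nabla\mathcal Hv)_{0,E}.\tag{1.4}$$

### 1.3 Fast operators and the main result

Arithmetic operations, comparisons and elementary functions of real numbers have unit cost. Univariate Gauss and Gauss–Lobatto rules are regarded as tabulated.

A family of linear maps $T$ between Euclidean spaces of dimension $O(M)$ is called **fast** if:

- $\|T\|\lesssim M^C$;
- for every $\varepsilon\in(0,1/2)$, both $T$ and $T^{\mathsf T}$ can be applied to a unit vector with error at most $\varepsilon$ in $O(M\log^C(M/\varepsilon))$ operations, all precomputations included.

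We take $M=p^2$ for maps on one element and $M=N$ for global maps. Sums and products of boundedly many fast maps are fast.

**Theorem 1.1.** *Assume (M) and $p\ge3$. With operation counts understood as expected values, the following hold.*

1. *The maps $\Pi_p^\nabla$ and $\Pi^0_{p-1}\nabla$ on $V_p(E)$ are fast. So is $\mathbf A_p$, for both (1.3) and (1.4).*
2. *There is a fast symmetric positive definite operator $\mathbf B_p$ on $V_p$, independent of the stabilization, such that every eigenvalue $\lambda$ of $\mathbf B_p\mathbf A_p$ on $V_p$ satisfies*
$$\alpha_*(p)\lesssim\lambda\lesssim\alpha^*(p)\log^2p.$$
3. *For (1.4) one may take $\alpha_*(p)\approx\alpha^*(p)\approx1$, and $\mathbf A_p^{-1}$ is fast. In particular, let $f|_E\in Z_p(E)$ be given by its nodal values. Then some $\tilde u_p\in V_p$ with $|u_p-\tilde u_p|_{1,\Omega}\le\varepsilon h\|f\|_{0,\Omega}$ can be computed from $f$ and the mesh in $O(N\log^C(N/\varepsilon))$ operations.*

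The condition on $f$ only fixes the format of the input. Replacing a general $f$ by its $L^2$ projection onto the spaces $Z_p(E)$ does not change (1.2).

The proof is completed in Section 4. We shall use the following observation several times.

**Lemma 1.2.** *Let $T$ be fast, symmetric and positive semidefinite, and let $1\le\Theta\lesssim\log^CM$.*

*(a) If the nonzero eigenvalues of $T$ lie in $[\Theta^{-1},\Theta]$, then the orthogonal projectors onto its kernel and range are fast.*

*(b) Let $P$ be fast, symmetric and positive semidefinite, with the same range as $T$. If the nonzero eigenvalues of $PT$ lie in $[\Theta^{-1},\Theta]$, then $T^+$ is fast.*

*Proof.* For (a), use the powers of $I-T/\Theta$. For (b), use the iteration $x\mapsto x+P(b-Tx)/\Theta$, starting from zero. The iteration matrix is the identity on $\ker T$. On the range it contracts by $1-\Theta^{-2}$ in the norm induced by $T$. This norm is equivalent to the Euclidean one up to a power of $M$; in case (b) this follows from $\|T^+\|\le\Theta\|P\|$. Hence $O(\Theta^2\log(M/\varepsilon))$ steps suffice, each performed with accuracy $(\varepsilon/M)^C$. ∎

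## 2 A stable splitting of polynomials on convex polygons

Let $E=\{\ell_1>0,\dots,\ell_m>0\}$ be any bounded convex polygon. Here the $\ell_i$ are affine, and the lines $\{\ell_i=0\}$ are distinct and each contain a side of $E$. For $A\subset\{1,\dots,m\}$ put
$$Q_A=\{\ell_i>0\text{ for all }i\in A\}\supset E.$$
Let $\mathcal A$ be the family of sets $A$ with three or four elements for which $Q_A$ is bounded.

**Theorem 2.1.** *Let $p\ge1$. Every $q\in\mathbb P_p$ can be written as $q=\sum_{A\in\mathcal A}q_A$, with $q_A\in\mathbb P_p$ and*
$$\|q_A\|_{0,Q_A}\le C\log(p+1)\,\|q\|_{0,E}.$$
*The constant $C$ depends only on $m$.*

*Remark 1.* No single convex polygon $Q\supsetneq E$, such as a bounding box, has this property. For a Chebyshev polynomial in a suitable $\ell_i$, scaled to the interval $\ell_i(E)$, the ratio $\|q\|_{0,Q}/\|q\|_{0,E}$ grows exponentially in $p$.

The theorem follows from the next four lemmas. We split the directions in the Fourier inversion formula according to the sides touched by a certain inscribed ellipse. Until the last step of the proof we assume that no two sides are parallel. No three of the lines are concurrent, by convexity, so any three $\ell_i$ are linearly independent.

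### 2.1 Inscribed ellipses

Write $n_i=\nabla\ell_i$ and
$$\mathcal C=\Big\{c\in[0,\infty)^m:\ \sum_ic_i\ell_i\equiv1\Big\}.$$
If $c\in\mathcal C$, then $\sum_i c_in_i=0$. Hence at least three $c_i$ are positive, and $Q_A$ is bounded whenever $A$ contains the support of $c$.

For $y\in E$ and $\omega\in\mathbb S^1$, consider the problem
$$\text{maximize }\omega\cdot b\ \text{ over }b,z\in\mathbb R^2,\quad\text{subject to }(n_i\cdot b)^2\le\ell_i(y)\,\ell_i(z)\ \text{ for all }i.\tag{2.1}$$
The feasible set is convex and compact, and $(0,y)$ is strictly feasible. By the Karush–Kuhn–Tucker conditions, a feasible pair is optimal if and only if, for some $c\in\mathcal C$ supported on its active constraints, the vector
$$\xi=\sum_ic_i\,\frac{n_i\cdot b}{\ell_i(y)}\,n_i\tag{2.2}$$
is a positive multiple of $\omega$. For any $c\in\mathcal C$ supported on the active constraints,
$$\xi\cdot b=\sum_ic_i\ell_i(z)=1.\tag{2.3}$$

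The optimal pair is unique. Indeed, the Lagrangian is independent of $z$ and strictly concave in $b$, which determines $b$. The constraints with $c_i>0$ then determine $z$.

Let $D_A$ be the set of $(y,\omega)$ whose optimal pair has active set exactly $A$. It is invariant under $\omega\mapsto-\omega$. It is semialgebraic, with a description whose size depends only on $m$. By uniform finiteness for semialgebraic families [9], each section
$$D_A(y)=\{\omega:(y,\omega)\in D_A\}$$
is a union of at most $C$ arcs and points.

To interpret (2.1), put $o=(y+z)/2$ and $\zeta=(y-z)/2+\mathrm ib\in\mathbb C^2$. Then
$$\ell_i(y)\ell_i(z)-(n_i\cdot b)^2=\ell_i(o)^2-|n_i\cdot\zeta|^2.$$
The constraints thus say that the ellipse $\varphi\mapsto o+\operatorname{Re}(e^{\mathrm i\varphi}\zeta)$, which passes through $y$, lies in $\overline E$. A constraint is active when the ellipse touches the corresponding line.

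**Lemma 2.2.** *Up to a null set, $E\times\mathbb S^1$ is the disjoint union of the sets $D_A$, $A\in\mathcal A$. For almost every $(y,\omega)$ the ellipse is nondegenerate.*

*Proof.* An active set $A$ has at least three elements, and $Q_A$ is bounded. At most one nondegenerate conic is tangent to five given lines. Nondegenerate ellipses with five or more active constraints therefore cover only a null set of points $y$.

A degenerate ellipse is a segment through $y$, and it can touch the lines only at its endpoints. One endpoint must then be a corner of $E$, and the other lies on $\partial E$. For fixed $y$ there are finitely many such segments, and each determines $b$ up to sign. If $y$ lies on no diagonal, exactly three constraints are active, so $c$ is determined too. By (2.2), only finitely many $\omega$ arise. ∎

For $A\in\mathcal A$, let $\Sigma_A$ be the set of triples $(o,\zeta,c)$ such that:

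- the ellipse is nondegenerate;
- $\ell_i(o)=|n_i\cdot\zeta|$ for $i\in A$, and $\ell_i(o)>|n_i\cdot\zeta|$ for $i\notin A$;
- $c\in\mathcal C$ is supported in $A$.

Such a triple defines $y=o+\operatorname{Re}\zeta$, $z=o-\operatorname{Re}\zeta$ and $b=\operatorname{Im}\zeta$. For $i\in A$ write $n_i\cdot\zeta=\rho_ie^{\mathrm i\theta_i}$ with $\rho_i>0$, so that
$$\ell_i(y)=\rho_i(1+\cos\theta_i),\qquad n_i\cdot b=\rho_i\sin\theta_i.$$
Outside the hypersurfaces $\theta_i=\pi$ we have $y\in E$. There, since $\sum_i c_i\,n_i\cdot b=0$, formula (2.2) gives
$$\xi=\sum_{i\in A}c_i\tan\frac{\theta_i}2\,n_i,\qquad \xi\cdot(x-y)=\sum_{i\in A}c_i\tan\frac{\theta_i}2\,\ell_i(x).\tag{2.4}$$

**Lemma 2.3** (invariant measure). *There is a measure $\mathfrak m$ on $\Sigma_A$, invariant under the rotations $\zeta\mapsto e^{\mathrm i\varphi}\zeta$, such that*
$$\int_{D_A}G(y,\omega)\,dy\,d\omega=\int_{\Sigma_A}G(y,\xi)\,d\mathfrak m$$
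*for every Borel function $G$ that is bounded on $E\times\mathbb S^1$ and positively homogeneous of degree $-2$ in $\xi$.*

*Proof.* We first check that $\Sigma_A$, if nonempty, is a manifold of dimension three, possibly with boundary. The admissible $c$ form a point if $|A|=3$ and a segment if $|A|=4$. It suffices to show that the $|A|$ equations on $(o,\zeta)\in\mathbb R^6$ have independent differentials.

After an affine change of variables and a rescaling of the $\ell_i$, we may assume $\zeta=(1,\mathrm i)$ and $|n_i|=1$. A linear relation with coefficients $\mu_i$ gives $\sum\mu_in_i=0$ and $\sum\mu_in_i\otimes n_i=0$. The measure $\sum\mu_i\delta_{n_i}$ on the circle then annihilates all trigonometric polynomials of degree at most two. It has at most four atoms, so it vanishes.

Consider the map $(o,\zeta,c)\mapsto(y,\xi/|\xi|)$. By the optimality conditions and Lemma 2.2, its image is $D_A$ up to a null set. In each fibre, $(o,\zeta)$ is unique and $c$ ranges over a convex set. By Sard's theorem, almost every fibre is therefore a single point.

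For the one-form $\beta=\xi\cdot dy$ we have $|\beta\wedge d\beta|=|\xi|^2\,|dy_1\wedge dy_2\wedge d\omega|$. The area formula gives the stated identity with $\mathfrak m=|\beta\wedge d\beta|$. Finally,
$$\beta=\sum_{i\in A}c_i\tan\frac{\theta_i}2\,d\big(\rho_i(1+\cos\theta_i)\big)=\sum_{i\in A}c_i\big(d(\rho_i\sin\theta_i)-\rho_i\,d\theta_i\big)=-\sum_{i\in A}c_i\rho_i\,d\theta_i,$$
because $\sum c_i\,n_i\cdot db=0$. The last expression is smooth on $\Sigma_A$ and unchanged when a constant is added to all the $\theta_i$. ∎

### 2.2 Preservation of the degree

For real $g\in C_c^\infty(\mathbb R^2)$, with $\hat g(\xi)=\int g(x)e^{-\mathrm ix\cdot\xi}dx$, set
$$G(y,\xi)=\int_0^\infty r\,\hat g(r\xi)\,e^{\mathrm ir\xi\cdot y}\,dr,\qquad T_Ag(y)=\frac1{4\pi^2}\int_{D_A(y)}G(y,\omega)\,d\omega.$$
The function $T_Ag$ is real. Fourier inversion and Lemma 2.2 give
$$\sum_{A\in\mathcal A}T_Ag=g\quad\text{almost everywhere in }E.\tag{2.5}$$

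The next lemma is the central step. Its proof continues $\xi$ holomorphically into the complexified ellipse, an idea modelled on Lempert's dual map [23] and on the Cauchy–Fantappiè kernel.

**Lemma 2.4.** *If $g\in C_c^\infty(Q_A)$ is orthogonal to $\mathbb P_p$, then $\int_Eq\,T_Ag=0$ for all $q\in\mathbb P_p$.*

*Proof.* Fix a triple in $\Sigma_A$, and let $y_\varphi$ and $\xi_\varphi$ correspond to its rotation by $\varphi$. By Lemma 2.3 and Fubini's theorem, it suffices to prove
$$\int_0^{2\pi}q(y_\varphi)\,G(y_\varphi,\xi_\varphi)\,d\varphi=0.\tag{2.6}$$

For complex $|w|<1$ define
$$\Lambda_w(x)=\sum_{i\in A}c_i\,\ell_i(x)\,\frac{1-we^{-\mathrm i\theta_i}}{1+we^{-\mathrm i\theta_i}}.$$
Each fraction has positive real part, so $\operatorname{Re}\Lambda_w>0$ on $Q_A$. Hence
$$\Gamma(w)=\int\frac{g(x)}{\Lambda_w(x)^2}\,dx=\int_0^\infty r\int g(x)\,e^{-r\Lambda_w(x)}\,dx\,dr$$
is holomorphic in the unit disc.

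The function $\Lambda_w$ is affine in $x$, and $\Lambda_0\equiv1$. The coefficient of $w^j$ in $\Lambda_w^{-2}$ is therefore a polynomial of degree at most $j$ in $x$. Since $g\perp\mathbb P_p$, we get $\Gamma(w)=O(w^{p+1})$ at the origin.

For $w=e^{-\mathrm i\varphi}$, apart from finitely many poles, (2.4) gives
$$\Lambda_w(x)=\mathrm i\,\xi_\varphi\cdot(x-y_\varphi).$$
By (2.3), $|\xi_\varphi|\ge1/|\zeta|$. As $\nabla\Lambda_w$ is rational in $w$, its modulus is bounded below near the unit circle. Three integrations by parts bound the inner integral in $\Gamma$ by $C_g(1+r|\nabla\Lambda_w|)^{-3}$. Thus $\Gamma$ is bounded, and its boundary values are $G(y_\varphi,\xi_\varphi)$ by dominated convergence.

So $G(y_\varphi,\xi_\varphi)$ contains only the frequencies $e^{-\mathrm ij\varphi}$ with $j\ge p+1$. Since $q(y_\varphi)$ is a trigonometric polynomial of degree at most $p$, (2.6) follows. ∎

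### 2.3 Bounds on the pieces

Let $g^*(y)$ be the supremum of $|\int_{\mathcal I}G(y,\omega)\,d\omega|$ over all arcs $\mathcal I\subset\mathbb S^1$. Then $|T_Ag|\lesssim g^*$. The map $g\mapsto g^*$ commutes with affine changes of variables, because linear maps send sectors to sectors. We bound it by an argument that is standard for directional operators; compare [15].

**Lemma 2.5.** *If $|Q|\le4\pi$ and $k\ge1$ is an integer, then $\|g^*\|_{0,Q}\lesssim k\,(\|g\|_0+2^{-k}|g|_1)$.*

*Proof.* Suppose that $g_j\in L^2$ has its Fourier transform supported in the disc of radius $2^j$, with $j\ge1$. Cut this disc into $4^j$ equal sectors, each of area $\pi$. The corresponding pieces of $g_j$ are orthogonal. By the Rademacher–Menshov inequality, their maximal partial sum has $L^2$ norm $\lesssim j\|g_j\|_0$. By the Cauchy–Schwarz inequality, an incomplete sector contributes $\lesssim\|g_j\|_0$ pointwise. Hence $\|g_j^*\|_{0,Q}\lesssim j\|g_j\|_0$.

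Apply this to the part of $g$ with frequencies $|\xi|\le2^k$, and to the parts with $2^{j-1}<|\xi|\le2^j$ for $j>k$. The latter have norm at most $2^{1-j}|g|_1$. Summation gives the claim. ∎

We recall the Markov and Nikolskii inequalities. On a convex set lying between two discs of fixed radii,
$$\|\nabla q\|_\infty\lesssim p^2\|q\|_\infty,\qquad\|q\|_\infty\lesssim p^2\|q\|_0\qquad\forall q\in\mathbb P_p.\tag{2.7}$$

*Proof of Theorem 2.1.* By Lemma 2.4, the functional $g\mapsto\int_Eq\,T_Ag$ on $C_c^\infty(Q_A)$ vanishes whenever the moments of $g$ up to degree $p$ vanish. It is therefore a linear combination of these moments. In other words, there is $q_A\in\mathbb P_p$ with
$$\int_{Q_A}q_A\,g=\int_Eq\,T_Ag\qquad\forall g\in C_c^\infty(Q_A).$$
Testing with $g\in C_c^\infty(E)$ and using (2.5) gives $\sum_Aq_A=q$.

To bound $q_A$, change variables affinely so that $Q_A$ lies between discs of radii $1$ and $2$. Choose $\chi\in C_c^\infty(Q_A)$ with $0\le\chi\le1$ and $|\nabla\chi|\lesssim p^4$, equal to $1$ outside a boundary layer whose width is a small multiple of $p^{-4}$. By (2.7), $g=\chi q_A$ satisfies
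$$\int q_Ag\ge\tfrac12\|q_A\|_{0,Q_A}^2,\qquad\|g\|_0\le\|q_A\|_{0,Q_A},\qquad|g|_1\lesssim p^4\|q_A\|_{0,Q_A}.$$
Since $\int q_Ag\lesssim\|q\|_{0,E}\|g^*\|_{0,Q_A}$, Lemma 2.5 with $2^k\approx(p+1)^4$ gives the bound.

If $E$ has parallel sides, approximate the $\ell_i$ by affine functions that define polygons without parallel sides. Set $q_A=0$ whenever the perturbed $Q_A$ is unbounded. The pieces are uniformly bounded on a fixed disc in $E$, so a subsequence converges. The sum passes to the limit, and so does the bound, by Fatou's lemma. If the limiting $Q_A$ is unbounded, it contains a half-strip, and the limiting piece is zero because it is square integrable there. ∎

## 3 A fast $L^2$ projector

**Theorem 3.1.** *Let $E$ be any convex polygon with $m$ sides, and let $p\ge1$. Let $(x_i,\varpi_i)_{i\le M}$ be a quadrature rule with nodes in $\overline E$ and positive weights, exact on $\mathbb P_{2p}$. Then the orthogonal projector of $\mathbb R^M$ onto*
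$$\big\{(\sqrt{\varpi_i}\,q(x_i))_i:\ q\in\mathbb P_p\big\}$$
*is fast. The algorithm is deterministic, and its constants depend only on $m$.*

Note that $M\ge\dim\mathbb P_p$. For the Gauss rule of $Z_k(E)$ with $k\ge p$, this projector is $\Pi^0_p$ on $Z_k(E)$. We first treat quadrilaterals and then apply Theorem 2.1.

### 3.1 A closed formula on quadrilaterals

The bilinear parametrization shows that every convex quadrilateral is an affine image of
$$Q(\mu,\nu)=\{x=(\hat s+\mu\hat s\hat t,\ \hat t+\nu\hat s\hat t):\ |\hat s|,|\hat t|\le1\},\qquad\mu,\nu\ge0,\quad\mu+\nu\le1.$$
This includes triangles, with the midpoint of a side as fourth vertex. The set $Q(\mu,\nu)$ has area $4$, contains the points $(\pm1,0)$ and $(0,\pm1)$, and lies in $[-2,2]^2$. In Sections 3.1 and 3.2 we assume
$$\mu\ge\delta,\qquad\nu\ge\delta,\qquad1-\mu-\nu\ge\delta\qquad\text{for some }\delta>0.\tag{3.1}$$

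With $s_0=(1+\nu-\mu)/2$, put $s=-\nu\hat s-s_0$ and $t=1+\mu\hat t-s_0$. These variables range over intervals $I\subset[-2,-\delta/2]$ and $J\subset[\delta/2,2]$, each of length at least $2\delta$. Direct computation gives
$$(s+s_0)(t+s_0)=-\nu x_1,\qquad s+t+2s_0=1-\nu x_1+\mu x_2,$$
and $dx=\mathcal J\,ds\,dt$ with $\mathcal J=(t-s)/(\mu\nu)$.

Thus $(s+t,st)$ are affine coordinates on $Q=Q(\mu,\nu)$. In the variables $(s,t)$, the space $\mathbb P_p$ consists of the symmetric polynomials in $\mathbb Q_p$. The space $\mathcal J\,\mathbb P_p$ consists of the antisymmetric polynomials in $\mathbb Q_{p+1}$.

Let $n=p+1$. Choose a basis $\phi_0,\dots,\phi_n$ of the univariate polynomials of degree at most $n$ that is orthonormal in $L^2(I)$ and orthogonal in $L^2(J)$. Order it so that $\sigma_k=\|\phi_k\|_{0,J}$ is nondecreasing, and put $\psi_k=\phi_k/\sigma_k$. Let $\kappa_k\ge0$ be the coefficient of degree $n$ in $\phi_k$. The symmetric matrices
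$$U_{jk}=\int_I|s|\,\phi_j\phi_k\,ds,\qquad U'_{jk}=\int_Jt\,\psi_j\psi_k\,dt$$
have norm at most $2$, and $d_k:=U_{kk}+U'_{kk}$ lies in $[\delta,4]$.

**Lemma 3.2.** *(a) We have $\sigma_{k+1}\ge(1+\delta/2)\sigma_k$. Moreover $\sigma_{k+l}\ge9\sigma_k$ for an integer $l\lesssim\log(1/\delta)$, whenever $k+l\le n$.*

*(b) The polynomial $\phi_k$ is orthogonal to $\mathbb P_{n-1}$ for the inner product*
$$\langle g,g'\rangle_k=\int_I|s|\,gg'\,ds+\sigma_k^{-2}\int_Jt\,gg'\,dt.$$
*In particular $\kappa_k>0$, and for all $j,k$,*
$$\frac{\kappa_j}{\kappa_k}\,d_k=U_{jk}+\frac{\sigma_j}{\sigma_k}\,U'_{jk}.\tag{3.2}$$

*Proof.* (a) This is a Zolotarev-type argument, as in [4]. Let $r_+$ and $r_-$ have degree $l$, with $|r_+|\le a|r_-|$ on $I$ and $|r_+|\ge a'|r_-|$ on $J$. The multiples of $r_-$ in $\operatorname{span}(\phi_k,\dots,\phi_n)$ form a space of dimension at least $n+1-k-l$. Multiplication by $r_+/r_-$ maps it injectively into $\mathbb P_n$, and multiplies the quotient $\|\cdot\|_{0,J}/\|\cdot\|_{0,I}$ by at least $a'/a$. The min–max principle gives $\sigma_{k+l}\ge(a'/a)\sigma_k$.

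For the first claim take $r_\pm(s)=2\pm s$, with $a=1$ and $a'=1+\delta/2$. For the second take $r_\pm(s)=\prod_{i=0}^{l-1}(2^{1-i}\pm s)$, where $l$ is the least integer with $2^{1-l}\le\delta/2$. At each point of $I$, all factors of $r_+/r_-$ have modulus at most $1$, and one has modulus at most $1/3$. The same holds for $r_-/r_+$ on $J$.

(b) Double orthogonality gives $\int_I\phi_kg=\sigma_k^{-2}\int_J\phi_kg$ for all $g\in\mathbb P_n$. Taking $g(s)=s\,r(s)$ with $r\in\mathbb P_{n-1}$ gives $\langle\phi_k,r\rangle_k=0$. So $\phi_k$ has degree exactly $n$. The choice $r=\phi_j-(\kappa_j/\kappa_k)\phi_k$ gives (3.2). ∎

**Lemma 3.3** (projector on a quadrilateral). *Let $\mathfrak f$ be a finite signed measure on $Q$. Define $q\in\mathbb P_p$ by $(q,r)_{0,Q}=\int r\,d\mathfrak f$ for all $r\in\mathbb P_p$, and put $f_{jk}=\int\phi_j(s)\psi_k(t)\,\mathcal J^{-1}d\mathfrak f$. Then $q=\sum_{j,k=0}^nc_{jk}\,\phi_j(s)\psi_k(t)$, where*
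$$c_{jk}=\frac{\sigma_k(\sigma_kf_{jk}-\sigma_jf_{kj})}{\sigma_k^2-\sigma_j^2}\quad(j\ne k),\qquad c_{kk}=-\sum_{j\ne k}\frac{\kappa_j}{\kappa_k}\,c_{jk}.\tag{3.3}$$
*The matrix of the map $(f_{jk})\mapsto(c_{jk})$ has $O(n^2)$ nonzero entries, each of size $O(\delta^{-2})$.*

*Proof.* Since $q$ is symmetric, $c_{jk}/\sigma_k=c_{kj}/\sigma_j$. Test with
$$r=\mathcal J^{-1}\big(\phi_j(s)\phi_k(t)-\phi_k(s)\phi_j(t)\big)\in\mathbb P_p.$$
This gives $\sigma_kc_{jk}-\sigma_jc_{kj}=\sigma_kf_{jk}-\sigma_jf_{kj}$, and the first formula follows. The second expresses that the coefficient of $s^n$ in $q$ vanishes.

The coefficients of $f_{jk}$ and $f_{kj}$ in the first formula are at most $\sigma_k/|\sigma_k-\sigma_j|$ in modulus. By (3.2), $\kappa_j/\kappa_k\le2\delta^{-1}(\sigma_j+\sigma_k)/\sigma_k$. By Lemma 3.2(a), $(\sigma_j+\sigma_k)/|\sigma_j-\sigma_k|\lesssim\delta^{-1}$. These bounds give the last claim. ∎

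### 3.2 Fast transforms

We use three known results.

**(F1)** For univariate polynomials of degree $n$, interpolation, evaluation at $O(n)$ points and Taylor shifts cost $O(n\log^2n)$ operations, as do their transposes. The same holds for determinants and linear systems with positive definite Hankel matrices of order $n$ [28].

**(F2)** Let $n$ sources and $n$ targets lie in an interval of length $\eta^{-C}$, at mutual distances at least $\eta^C$. The fast multipole method applies their Cauchy matrix with accuracy $\eta^C$ in $O(n\log^C(n/\eta))$ operations [13].

**(F3)** Evaluation of a tensor Chebyshev expansion in $\mathbb Q_n$ at $M\gtrsim n^2$ arbitrary points of $[-1,1]^2$ is fast, by the nonequispaced FFT [30, Ch. 7].

**Lemma 3.4.** *Assume $\delta\gtrsim n^{-4}$, and let $\varepsilon\in(0,1/2)$. In $O(n^2\log^C(n/\varepsilon))$ operations one can compute all $\sigma_k$ and $\kappa_k$ with relative error $\varepsilon$. At the same cost one can prepare the map from $(c_k)$ to the values of $\sum c_k\phi_k$ at the $n+1$ Gauss nodes of $I$. This map and its transpose can then be applied with accuracy $\varepsilon$ in $O(n\log^C(n/\varepsilon))$ operations. The same holds for the $\psi_k$ on $J$.*

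*Proof.* Let $\eta$ be a sufficiently high power of $\varepsilon/n$. Below, "accurately" means with error $O(n^C\eta)$.

*Step 1: the polynomials.* Let $H_I$ and $H_J$ be the Gram matrices of the monomials on $I$ and $J$. They are Hankel matrices, and the $\sigma_k^2$ are the roots of $\det(H_J-\lambda H_I)$. Compute this polynomial by interpolation at $n+2$ negative values of $\lambda$, using (F1).

Its roots are real, so a Taylor shift and Descartes' rule count those above any given number. Chebyshev's bound on the growth of polynomials gives $|\log\sigma_k|\lesssim n\log n$. Bisection in $\log\lambda$ therefore finds each $\sigma_k$ with relative error $\eta$ in $O(\log(n/\eta))$ steps.

By Lemma 3.2(b), $\phi_k/\kappa_k$ is the monic orthogonal polynomial of degree $n$ for $\langle\cdot,\cdot\rangle_k$. It is found by one positive definite Hankel solve. The error in $\sigma_k$ changes the weight by a factor $1+O(\eta)$. This changes the polynomial by a relative amount $O(\eta)$ in the associated norm. We thus obtain $\kappa_k$ and $d_k$ accurately in the relative sense. We also obtain accurately the values of $\phi_k$ and $\psi_k$ at the Gauss nodes of $I$ and $J$, respectively.

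*Step 2: a structured eigenproblem.* Let $s_i$ and $w_i$ be the Gauss nodes and weights of $I$, and put $V_{ik}=\sqrt{w_i}\,\phi_k(s_i)$. The matrix $V$ is orthogonal, and
$$U=V^{\mathsf T}\operatorname{diag}(|s_i|)\,V.$$
So the rows of $V$ are the eigenvectors of $U$, and the eigenvalues are separated by $\gtrsim\delta n^{-2}$.

By Lemma 3.2(a), there is $B\lesssim\log n\,\log(1/\eta)$ such that $\sigma_j/\sigma_k\le\eta$ when $k-j>B$. For these indices, (3.2) shows that $U_{jk}$ is accurately given by $\kappa_jd_k/\kappa_k$. Compute the entries with $|k-j|\le B$ by quadrature, in $O(n^2B)$ operations.

Bisect the index set recursively. In the approximate matrix, each upper off-diagonal block is the rank-one matrix $(\kappa_jd_k/\kappa_k)$ plus a matrix supported in $B$ rows. Both have bounded entries, by (3.2). Each diagonal block is therefore the direct sum of its two halves plus $O(B)$ known symmetric rank-one terms of norm $O(n)$.

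*Step 3: divide and conquer.* We add the rank-one terms one at a time, starting from the smallest blocks. This follows Gu and Eisenstat [19]; see [32] for its use in polynomial transforms. Each step diagonalizes a matrix $\operatorname{diag}(e_i)\pm zz^{\mathsf T}$, where $z$ is obtained by applying the factors already found.

By a perturbation of size $O(n^C\eta)$, make the $e_i$ $\eta$-separated and $|z_i|\ge\eta$. The eigenvalues $\lambda_j$ interlace with the $e_i$ and solve
$$1\pm\sum_i\frac{z_i^2}{e_i-\lambda}=0.$$
If $|e_i-\lambda_j|<\eta/2$, this equation gives $z_i^2/|e_i-\lambda_j|\le1+2|z|^2/\eta$. Hence $|e_i-\lambda_j|\ge(\eta/n)^C$ for all $i,j$. On a block of size $n'$, bisection finds the $\lambda_j$ to any fixed power of $\eta/n$ in $O(n'^2\log(n/\eta))$ operations. The eigenvector matrix is $(z_i/(e_i-\lambda_j))$ with normalized columns, so (F2) applies to it and to its transpose.

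We obtain a product of $O(B\log n)$ block-diagonal orthogonal matrices. Since they are orthogonal, the perturbations only add up, and the product diagonalizes a matrix within $O(n^C\eta)$ of $U$. By the separation of the eigenvalues, it accurately equals $V^{\mathsf T}$ up to the order and signs of the columns. The eigenvalues give the order. The signs are found by applying the transposed product to $V^{\mathsf T}(1,\dots,1)^{\mathsf T}$, which is known from Step 1.

For $J$ the argument is the same. Indeed, for $j-k>B$, (3.2) shows that $U'_{jk}$ is accurately given by $(\kappa_j/\sigma_j)(\sigma_kd_k/\kappa_k)$. ∎

### 3.3 General convex polygons

*Proof of Theorem 3.1.* For $A\in\mathcal A$, choose affine coordinates in which $\overline{Q_A}=Q(\mu,\nu)$. Let $\delta$ be a small multiple of $p^{-4}$. Replace $(\mu,\nu)$ by $((1-3\delta)\mu+\delta,\,(1-3\delta)\nu+\delta)$, which satisfies (3.1) and moves the vertices by $O(\delta)$. A dilation by $1+O(\delta)$ then gives a quadrilateral $Q_A'\supset Q_A$ with $|Q'_A\setminus Q_A|\lesssim\delta$. By (2.7),
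$$\|q\|_{0,Q_A'}\le2\|q\|_{0,Q_A}\qquad\forall q\in\mathbb P_p.\tag{3.4}$$

Write $(f,g)_\varpi=\sum_i\varpi_if(x_i)g(x_i)$. Define $K_Af\in\mathbb P_p$ by
$$(K_Af,r)_{0,Q_A'}=(f,r)_\varpi\qquad\forall r\in\mathbb P_p.$$
We claim that $K_A$ is fast as a map on the vectors $(\sqrt{\varpi_i}f(x_i))_i$. This map is invariant under affine changes of variables, so we may apply Lemma 3.3 with $\mathfrak f=\sum_i\varpi_if(x_i)\delta_{x_i}$.

The coordinates $(s,t)$ of each node are the roots of a quadratic. Let $\mathcal E$ evaluate $\sum c_{jk}\phi_j(s)\psi_k(t)$ at the nodes. It is fast: apply Lemma 3.4 to the rows and columns of $(c_{jk})$, pass to Chebyshev coefficients by (F1) and the FFT, and use (F3). The map $K_A$ is a product of $\mathcal E$, the map (3.3), $\mathcal E^{\mathsf T}$, and diagonal matrices of polynomially bounded norm. This proves the claim.

The operator $K=\sum_AK_A$ is symmetric, has range in $\mathbb P_p$, and satisfies
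$$(Kf,f)_\varpi=\sum_{A\in\mathcal A}\ \sup_{0\ne r\in\mathbb P_p}\frac{(f,r)_\varpi^2}{\|r\|_{0,Q_A'}^2}.$$
Let $q\in\mathbb P_p$. Since $E\subset Q'_A$, we have $(Kq,q)_\varpi\le\operatorname{card}(\mathcal A)\,\|q\|_{0,E}^2$. Conversely, Theorem 2.1 and (3.4) give
$$\|q\|_{0,E}^2=\sum_A(q,q_A)_\varpi\lesssim(Kq,q)_\varpi^{1/2}\,\log(p+1)\,\|q\|_{0,E}.$$
So the range of $K$ is $\mathbb P_p$, and its nonzero eigenvalues lie in $[C^{-1}\log^{-2}(p+1),\,C]$. Lemma 1.2(a) concludes the proof. ∎

## 4 Analysis of the solver

We return to assumption (M). In local arguments we scale so that $h_E=1$. We use the following known results.

**(F4)** For $q\in\mathbb P_k$ there is $\boldsymbol\tau\in\mathbb P_{k+1}^2$ with $\operatorname{div}\boldsymbol\tau=q$ and $\|\boldsymbol\tau\|_{0,E}\lesssim\|q\|_{-1,E}$. It is given by the regularized Poincaré operator [14, (3.12) and Cor. 3.4]. Markov's inequality in $L^2$ then gives $\|q\|_{0,E}\lesssim(k+1)^2\|q\|_{-1,E}$.

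**(F5)** Let $t_i$ and $w_i$ be the $k+1$ Gauss–Lobatto nodes and weights on $[-1,1]$. For $g\in\mathbb P_k$ one has [7, 12]
$$\|g\|_0^2\approx\sum_iw_i\,g(t_i)^2,\qquad|g|_1^2\approx\sum_i\frac{(g(t_{i+1})-g(t_i))^2}{t_{i+1}-t_i}.$$
By tensorization, the nodal stiffness matrices of $W_k(E)$, $W_k(E)\cap H^1_0(E)$ and $W_k$ are uniformly spectrally equivalent to weighted graph Laplacians $L$, with Dirichlet conditions where appropriate. These have boundedly many nonzero entries per row.

**(F6)** Let $L$ be symmetric and weakly diagonally dominant, with nonnegative diagonal and $O(M)$ nonzero entries. A randomized algorithm computes $L^+b$ with relative error $\varepsilon$ in the energy norm, in expected time $O(M\log^CM\log(1/\varepsilon))$ [31].

The weights in (F5) lie between $k^{-C}$ and $k^C$, up to constants. Summation along paths in the graph shows that $\|L^+\|\lesssim M^C$, so $L^+$ is fast.

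For $v\in H^1(E)$ we write $v=v_0+v_H$, with $v_0\in H^1_0(E)$ and $v_H$ harmonic. Then $|v|_{1,E}^2=|v_0|_{1,E}^2+|v_H|_{1,E}^2$ and $\|\Delta v\|_{-1,E}=|v_0|_{1,E}$.

### 4.1 Transfer to the auxiliary space

**Lemma 4.1.** *Let $k\ge2$. Let $v\in H^1(E)$ have $\Delta v\in\mathbb P_k$ and a continuous trace that is a polynomial of degree at most $k$ on each half of each edge. Then there is $\tilde v\in W_{3k}(E)$ with the same trace, with $\Pi^0_{k-1}\tilde v=\Pi^0_{k-1}v$, and with $|\tilde v|_{1,E}\lesssim|v|_{1,E}$.*

*Proof.* We first show that, on every side $e$ of a cell,
$$|v|_{1,e}\lesssim k\,|v|_{1,E}.\tag{4.1}$$
On $\partial E$ this follows from the trace theorem and the inverse inequality $|v|_{1,e}\lesssim k|v|_{1/2,e}$ [7].

Let $e$ be an interior side. The multiplicative trace inequality, $H^2$ regularity on convex domains [18] and (F4) give
$$\|\nabla v_0\|_{0,e}^2\lesssim|v_0|_{1,E}\,\|\Delta v\|_{0,E}\lesssim k^2|v|_{1,E}^2.$$
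By the regularity estimate of Jerison and Kenig, see [33], the nontangential maximal function of $\nabla v_H$ has $L^2(\partial E)$ norm $\lesssim|v|_{1,\partial E}$. The side $e$ either stays away from $\partial E$ or meets it nontangentially. In the second case, the point of $e$ at distance $r$ from its boundary endpoint lies in the approach region of a boundary point at distance $r$ from that endpoint. In both cases $\|\nabla v_H\|_{0,e}\lesssim|v|_{1,\partial E}$. This proves (4.1).

Next we define a univariate operator of de la Vallée Poussin type. Let $L_j$ be the Legendre polynomials. Let $\eta_j=1$ for $j\le k+1$ and $\eta_j=0$ for $j\ge2k+2$, with linear decay in between. For $g\in C^0[-1,1]$ set
$$b_j=\big[gL_j\big]_{-1}^1-\int_{-1}^1 gL_j',\qquad Fg(t)=g(-1)+\sum_j\eta_j\big(j+\tfrac12\big)b_j\int_{-1}^tL_j.$$
If $g\in H^1$, then $b_j=\int g'L_j$, so $|Fg|_1\le|g|_1$. The operator $F$ maps into $\mathbb P_{3k}$, preserves endpoint values, and is the identity on $\mathbb P_k$.

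The moments $m_j=\int gL_j$ satisfy $m_0=g(1)+g(-1)-b_1$ and $m_j=(b_{j-1}-b_{j+1})/(2j+1)$ for $j\ge1$. So $F$ preserves the moments up to degree $k$. For $j>k$,
$$\int_{-1}^1(Fg)L_j=\eta_{j-1}m_j+\frac{\eta_{j-1}-\eta_{j+1}}{2j+1}\,b_{j+1}.$$
Since $|b_j|\le|g(1)|+|g(-1)|+(j+1)\|g\|_0$, Parseval's identity gives
$$\|Fg\|_0\lesssim\|g\|_0+k^{-1}\big(|g(1)|+|g(-1)|\big).$$

The function $v$ is continuous. Define $\tilde v$ by applying $F\otimes F$ to its pull-back $\hat v$ from each cell. The trace of $\tilde v$ on a side is $F$ applied to the trace of $v$. Hence $\tilde v$ is continuous and equals $v$ on $\partial E$. For $q\in\mathbb P_{k-1}$, the pull-back of $q$ times the Jacobian lies in $\mathbb Q_k$, so the moments are preserved. Finally,
$$\|\partial_1(F\otimes F)\hat v\|_0\lesssim\|\partial_1\hat v\|_0+k^{-1}\sum_\pm|\hat v(\cdot,\pm1)|_1,$$
and likewise for $\partial_2$. Now apply (4.1). ∎

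Applying the lemma with $k=3p$ to a harmonic function gives
$$|\mathcal Hg|_{1,E}\lesssim|g|_{1/2,\partial E}\qquad\text{for every trace }g\text{ of a function in }W_{3p}(E).\tag{4.2}$$

### 4.2 The stiffness operator

**Lemma 4.2.** *The form (1.4) satisfies $S^E(v,v)\approx|v|_{1,E}^2$ for all $v\in V_p(E)$.*

*Proof.* The upper bound follows from (4.2). For the lower bound, note first that $|v_H|_{1,E}\le|\mathcal Hv|_{1,E}$. By (F4), there is $\boldsymbol\tau\in\mathbb P_{p-1}^2$ with $\operatorname{div}\boldsymbol\tau=\Delta v$ and $\|\boldsymbol\tau\|_{0,E}\lesssim|v_0|_{1,E}$. Then
$$|v_0|_{1,E}^2=(\boldsymbol\tau,\nabla v_0)_{0,E}=(\boldsymbol\tau,\Pi^0_{p-1}\nabla v-\nabla v_H)_{0,E}\lesssim|v_0|_{1,E}\,S^E(v,v)^{1/2}.\qquad∎$$

**Lemma 4.3.** *The maps $\mathcal H$, $\Pi^0_{p-1}\nabla$ and $\Pi^\nabla_p$ are fast. So is $\mathbf A_p$, for both stabilizations.*

*Proof.* By (F1), differentiation, traces and changes of nodes on the reference cells are fast. By Theorem 3.1, so are the $L^2$ projectors onto $\mathbb P_{p-2}$ and $\mathbb P_{p-1}$.

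Consider the stiffness matrix of $W_k(E)$, with $p\le k\le9p$. On each reference cell the integrand is a polynomial divided by the Jacobian. The Jacobian is affine and $\approx1$, so its reciprocal is within $\varepsilon$ of a polynomial of degree $O(\log(1/\varepsilon))$. A Gauss rule with $k+O(\log(p/\varepsilon))$ nodes per direction therefore suffices, and the matrix is fast. By (F5), (F6) and Lemma 1.2(b), the local Dirichlet and Neumann solution operators are fast. In particular $\mathcal H$ is fast.

For $v$ in $V_p(E)$ or in $W_p(E)$, and for $\boldsymbol\tau\in\mathbb P_{p-1}^2$,
$$(\nabla v,\boldsymbol\tau)_{0,E}=-(\Pi^0_{p-2}v,\operatorname{div}\boldsymbol\tau)_{0,E}+(v,\boldsymbol\tau\cdot\mathbf n)_{0,\partial E}.$$
With the divergence taken cell by cell, the right-hand side defines a functional on $Z_p(E)^2$ that the Gauss rules evaluate exactly. Projecting its Riesz representative onto $\mathbb P_{p-1}^2$ gives $\Pi^0_{p-1}\nabla v$. This map is therefore fast.

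Let $D$ be its restriction to $W_p(E)$, and let $\mathbf A_W$ be the Neumann stiffness matrix of that space. On $\mathbb P_{p-1}^2$, the fast operator $T=I-D\mathbf A_W^+D^{\mathsf T}$ satisfies
$$(T\boldsymbol\tau,\boldsymbol\tau)_{0,E}=\operatorname{dist}(\boldsymbol\tau,\nabla W_p(E))^2,$$
with distances taken in $L^2$. By the rotated form of (F4),
$$\operatorname{dist}(\boldsymbol\tau,\nabla\mathbb P_p)\lesssim\|\operatorname{curl}\boldsymbol\tau\|_{-1,E}\le\operatorname{dist}(\boldsymbol\tau,\nabla W_p(E))\le\operatorname{dist}(\boldsymbol\tau,\nabla\mathbb P_p).$$
So $\ker T=\nabla\mathbb P_p$, and the nonzero eigenvalues of $T$ are $\approx1$. By Lemma 1.2(a), the orthogonal projector onto $\nabla\mathbb P_p$ is fast.

Applied to $\Pi^0_{p-1}\nabla v$, this projector gives $\nabla\Pi_p^\nabla v$. The map $\mathbf A_W^+D^{\mathsf T}$ recovers $\Pi_p^\nabla v$ up to a constant, which the mean of $\Pi^0_{p-2}v$ fixes. Each local contribution to $\mathbf A_p$ is a sum of boundedly many products of these maps and their transposes. ∎

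### 4.3 The preconditioner

We use the fictitious space method [27] with the space $W_{3p}$. A related use of low-order refined matrices on triangles appears in [29].

Let $w\in W_{3p}$. On each edge $e$ of $\mathcal T$, let $C_pw$ be the Chebyshev expansion of $w|_e$ truncated at degree $p$. Let $z|_e$ be $w-C_pw$ minus its linear interpolant at the endpoints of $e$. Then $w-z$ is a polynomial of degree at most $p$ on each edge, and agrees with $w$ at the vertices.

Define $Rw\in V_p$ as the function that has, on each element, the same trace and the same projection $\Pi^0_{p-2}$ as $w-\mathcal Hz$. With $L$ the graph Laplacian of $W_{3p}$ from (F5), set
$$\mathbf B_p=RL^{-1}R^{\mathsf T}.$$

**Lemma 4.4.** *The operator $\mathbf B_p$ is fast, and it is positive definite on $V_p$. If $\mathbf v$ is the vector of $v\in V_p$, then*
$$(\log p)^{-2}\,|v|_{1,\Omega}^2\lesssim\mathbf v\cdot\mathbf B_p^{-1}\mathbf v\lesssim|v|_{1,\Omega}^2.$$

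*Proof.* The Chebyshev coefficients of $w|_e$ are integrals of trigonometric polynomials over two intervals, and take $O(p^2)$ operations in total. By Theorem 3.1 and Lemma 4.3, $R$ is fast. Hence so is $\mathbf B_p$.

We recall three facts from [3]. The $H^{1/2}(-1,1)$ norm of $g$ is equivalent to the periodic $H^{1/2}$ norm of $g(\cos\theta)$, so $C_p$ is uniformly bounded in $H^{1/2}(e)$. A polynomial $g$ of degree at most $3p$ on an interval satisfies $\|g\|_\infty^2\lesssim\log p\,\|g\|_{1/2}^2$. If it vanishes at an endpoint $t_0$, then also $\int g^2/|t-t_0|\,dt\lesssim\log p\,\|g\|_\infty^2$.

Apply the last two facts on each half of $e$. Since $C_p$ preserves constants,
$$\|z\|_{1/2,e}+\|z\|_{\infty,e}\lesssim(\log p)^{1/2}|w|_{1/2,e},\qquad\|z\|_{H^{1/2}_{00}(e)}\lesssim\log p\,|w|_{1/2,e}.$$
Summing over the edges of $E$ gives $|z|_{1/2,\partial E}\lesssim\log p\,|w|_{1,E}$. By (1.1) and (4.2),
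$$|Rw|_{1,\Omega}\lesssim\log p\,|w|_{1,\Omega}.\tag{4.3}$$

Conversely, for $v\in V_p$, Lemma 4.1 with $k=p$ gives $\tilde v\in W_{3p}$ with $|\tilde v|_{1,\Omega}\lesssim|v|_{1,\Omega}$. Its traces on the edges have degree at most $p$, so $z=0$ and $R\tilde v=v$. Thus $R$ is onto, and
$$\mathbf v\cdot\mathbf B_p^{-1}\mathbf v=\min_{Rw=v}\mathbf w\cdot L\mathbf w\approx\min_{Rw=v}|w|_{1,\Omega}^2.$$
The lower bound follows from (4.3), and the upper bound from the choice $w=\tilde v$. ∎

### 4.4 Complexity of the full algorithm

*Proof of Theorem 1.1.* Part 1 is Lemma 4.3. Part 2 follows from Lemma 4.4 and the definition of $\alpha_*(p)$ and $\alpha^*(p)$.

For (1.4), Lemma 4.2 and the orthogonality of $\Pi_p^\nabla$ give $\alpha_*(p)\approx\alpha^*(p)\approx1$. Lemma 1.2(b), with $T=\mathbf A_p$ and $P=\mathbf B_p$, shows that $\mathbf A_p^{-1}$ is fast.

The nonzero entries of the load vector are $h_E\sqrt{\varpi_i}\,(\Pi^0_{p-2}f)(x_i)$. By Theorem 3.1, they are obtained by a fast map from a vector of norm at most $h\|f\|_{0,\Omega}$. Finally, $|v|_{1,\Omega}\lesssim N^C|\mathbf v|$, because $\|\mathbf A_p\|\lesssim N^C$. Working with accuracy $\varepsilon N^{-C}$ gives the stated error bound. ∎

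*Remark 2.* The cost in Theorem 1.1 is optimal up to logarithms, since the solution has $N$ degrees of freedom. The result is asymptotic, and we make no claim about running times at moderate $p$. We have not analysed rounding errors; the Hankel computations in Lemma 3.4, in particular, would need extended precision. Nonconvex elements, polyhedra, and a complete solve of nearly linear cost for the stabilization (1.3) are not covered.
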